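# The cost of positive semidefiniteness for robust pilot estimators of covariance matrices

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Robust estimators of large precision matrices are often built from a pilot estimator $S$ of the covariance matrix $\Sigma$ for which both $S-\Sigma$ and $S\Sigma^{-1}-I$ have small entries. Robust pilots can be indefinite, and making them positive semidefinite at most doubles the first error. We show that the second error behaves differently. For $n$ observations in dimension $p\ge 2n^4$, we construct distributions with bounded fourth moments and well-conditioned $\Sigma$ on which an elementwise truncated pilot has both errors of order $n^{-1/2}\log p$, whereas every positive-semidefinite estimator has one of them bounded away from zero in the worst case. The two requirements begin to conflict with positivity when $\Sigma^{-1}$ has $n^{1/2}$ nonzero entries per column, up to logarithmic factors. We then weaken the second requirement to the average of the diagonal entries, and consider all well-conditioned distributions with bounded coordinatewise moments of order $2+\varepsilon$. With four moments, the truncated pilot attains the rate $\{(\log p)/n\}^{1/2}$. For $0<\varepsilon<4$, $p\ge2n^4$ and $\log p$ below a suitable power of $n$, the optimal rate among positive-semidefinite estimators is $n^{-\varepsilon/(4+\varepsilon)}$. Such estimators need six moments to match it.

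*Some key words*: Heavy tail; Minimax lower bound; Pilot estimator; Precision matrix; Schur multiplier.

## 1. INTRODUCTION

Many procedures of high-dimensional multivariate analysis use the data only through an estimate of the covariance matrix. Thresholding (Bickel & Levina, 2008) and constrained $\ell_1$-minimization (Cai et al., 2011, 2016) are examples. Under heavy tails the sample covariance matrix is a poor input, and it is natural to substitute a robust one.

Avella-Medina et al. (2018) developed this idea into a general theory. They identified two properties that the substitute, called a pilot estimator, should have: one for estimating the covariance matrix and one for estimating its inverse. Their pilots are computed entry by entry and can be indefinite, so they are projected onto the positive-definite matrices before the precision matrix is estimated. In the norm used for the projection, the triangle inequality shows that the error at most doubles. The second property, however, is stated in a norm that depends on the unknown distribution, and this argument does not cover it.

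We show that the second property can be incompatible with positive semidefiniteness. Our lower bounds apply to every positive-semidefinite function of the data, so no other projection or robustification avoids them. Section 2 gives an example and locates, up to logarithms, the sparsity at which the incompatibility begins. Section 3 shows that elementwise truncation estimates each linear functional of the covariance matrix at the optimal rate, and hence always has an averaged form of the second property. Section 4 finds the exact rate for this averaged form among positive-semidefinite estimators.

Maximum-norm projection is also used by Zhao et al. (2014) for rank correlations and by Datta & Zou (2017) for corrupted covariates, while Loh & Wainwright (2012) work with the indefinite matrix directly. Ke et al. (2019) bound the maximum-norm error of elementwise truncation, and Fan et al. (2021) obtain the same rate from a positive-semidefinite estimator that truncates the coordinates. Wu et al. (2021) apply Huber pilots to another precision matrix estimator. Sharp spectral-norm bounds under bounded kurtosis are due to Abdalla & Zhivotovskiy (2022) and Oliveira & Rico (2022). In any such fixed norm, positivity costs at most a factor of two. We know of no published lower bound showing that it changes the rate in the pilot conditions.

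Let $X_1,\dots,X_n$ be independent copies of $X\in\mathbb R^p$, with $E(X)=0$, $\Sigma=E(XX^{\rm T})$ and $\Omega=\Sigma^{-1}$. For a symmetric matrix $S$ put
$$
L_1(S)=\|S-\Sigma\|_{\max},\qquad L_2(S)=\|S\Omega-I_p\|_{\max},\qquad \bar L_2(S)=|p^{-1}{\rm tr}(S\Omega-I_p)|,
$$
so that $\bar L_2\le L_2$. Requirements (1) and (2) of Avella-Medina et al. (2018) are as follows. Each is to hold for a constant $C_0$, with probability tending to one uniformly over the distributions considered.

*Condition* 1. The pilot $\tilde\Sigma$ has $L_1(\tilde\Sigma)\le C_0\{(\log p)/n\}^{1/2}$.

*Condition* 2. The pilot $\tilde\Sigma$ has $L_2(\tilde\Sigma)\le C_0\{(\log p)/n\}^{1/2}$.

Condition 2 makes $\Omega$ feasible in constrained $\ell_1$-minimization. Our benchmark is the explicit form of the Huber pilot studied by Ke et al. (2019),
$$
\tilde\Sigma_H=\frac1n\sum_{i=1}^n\psi_H(X_iX_i^{\rm T}),\qquad \psi_H(z)=\max\{-H,\min(z,H)\},
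$$
where $\psi_H$ acts on each entry. We call it the truncated pilot.

We write $\|A\|_{\max}$ for the largest absolute entry of $A$, $\|A\|_1$ for its largest absolute column sum and $\|A\|_2$ for its spectral norm, and put $\langle A,B\rangle={\rm tr}(A^{\rm T}B)$. For $\kappa\ge1$, the class $\mathcal P_\varepsilon(\kappa,M_1)$ consists of the centred distributions with $\max_uE|X_u|^{2+\varepsilon}\le\kappa$ and all eigenvalues of $\Sigma$ in $[1/M_1,M_1]$. Estimators may be randomized and may depend on the class. Throughout, $p\ge3$.

## 2. LIMITS OF POSITIVE-SEMIDEFINITE PILOT ESTIMATORS

### 2·1. *A family on which only indefinite pilots succeed*

THEOREM 1. *There are absolute constants $c,C,C_1,n_0>0$ with the following property. Let $n\ge n_0$, $p\ge2n^4$, $1\le h\le\log p$ and $C_1h^4\le N\le n$, and put $H=(n/h)^{1/2}$. There is a finite family $\mathcal F\subset\mathcal P_2(2,8)$, in which $\|\Omega\|_1\le C(N/h)^{3/2}$ and every column of $\Sigma$ and $\Omega$ has at most $3n^{1/2}N^{5/2}h^{-3}$ nonzero entries, such that:*

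(i) *under every member of $\mathcal F$, with probability at least $1-C/p$,*
$$
\max\{L_1(\tilde\Sigma_H),L_2(\tilde\Sigma_H)\}\le C(nh)^{-1/2}\log p;
$$

(ii) *for every positive-semidefinite estimator $\hat\Sigma$ there is a member of $\mathcal F$ under which, with probability at least $1/3$,*
$$
L_1(\hat\Sigma)>c\max\Big\{\frac{N^{1/4}}{(nh)^{1/2}},\frac{N}{nh}\Big\}\quad\text{or}\quad L_2(\hat\Sigma)>c\Big(\frac Nn\Big)^{1/2}.
$$

The choice $h=1$, $N=n$ gives the largest separation.

COROLLARY 1. *For $n\ge n_0$ and $p\ge2n^4$ there is a family in $\mathcal P_2(2,8)$ on which the truncated pilot with $H=n^{1/2}$ has $\max(L_1,L_2)\le Cn^{-1/2}\log p$ with probability at least $1-C/p$. Every positive-semidefinite estimator has $\max(L_1,L_2)>c$ with probability at least $1/3$ under some member of the family.*

In the construction, the dependence between two groups of variables is carried entirely by rare large values, or spikes, in one group. To make $L_2$ small, an estimator must retain the products of spikes with the other group. To make $L_1$ small, it must suppress the products of two spikes. Elementwise truncation does both. In a positive-semidefinite matrix the two kinds of product are linked by the Cauchy–Schwarz inequality.

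*Remark* 1. The family in Corollary 1 satisfies $E\{(x^{\rm T}X)^4\}\le C\|x\|_2^4$ for every $x$. Assuming bounded kurtosis in all directions therefore does not remove the obstruction.

### 2·2. *The role of sparsity*

For $0\le q<1$, let $\mathcal G_q(c_{n,p})$ be the set of symmetric matrices $\Omega=(\omega_{uv})$ with eigenvalues in $[1/M_1,M_1]$ and $\max_v\sum_u|\omega_{uv}|^q\le c_{n,p}$, where $0^0=0$. When $c_{n,p}$ is small, any pilot can be repaired.

PROPOSITION 1. *Let $\Omega\in\mathcal G_q(c_{n,p})$ and $\max\{L_1(\tilde\Sigma),L_2(\tilde\Sigma)\}\le\delta$, where $c_{n,p}(M_1\delta)^{1-q}\le1/6$. Let $B$ be any matrix such that $B^{-1}\in\mathcal G_q(c_{n,p})$, $\|\tilde\Sigma-B\|_{\max}\le\delta$ and $\|\tilde\Sigma B^{-1}-I_p\|_{\max}\le\delta$. Then $L_1(B)\le2\delta$ and $L_2(B)\le3\delta$.*

Such a $B$ exists, since $\Sigma$ qualifies, and it is positive definite. Positivity thus costs only a constant factor while $c_{n,p}$ is below a small multiple of $(n/\log p)^{(1-q)/2}$. Taking $h=\log p$ and $N=(\log p)^5$ in Theorem 1 shows that this threshold is sharp up to logarithms.

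COROLLARY 2. *Let $p\ge2n^4$, $\log p\le n^{1/5}$, $M_1\ge8$ and $c_{n,p}=n^{(1-q)/2}(\log p)^{10}$. For large $n$ there are families in $\mathcal P_2(2,8)$ with $\Omega\in\mathcal G_q(c_{n,p})$ on which the truncated pilot with $H=(n/\log p)^{1/2}$ satisfies Conditions 1 and 2, and no positive-semidefinite estimator satisfies both.*

Beyond the threshold the loss is polynomial. Take $h=\log p$ and $N=n^\gamma\ge(\log p)^5$, with $\gamma\le1$. Every positive-semidefinite pilot satisfying Condition 1 then has worst-case $L_2$ of order at least $n^{(\gamma-1)/2}$, although $\Omega$ has at most $n^{(1+5\gamma)/2}$ nonzero entries per column.

*Remark* 2. Theorem 2 of Avella-Medina et al. (2018) allows $c_{n,p}=o(n/\log p)$, which includes the families of Corollary 2 when $p$ is polynomial in $n$. In that range the projected pilot need not inherit Condition 2. This does not contradict their spectral-norm bound, which does not tend to zero at this sparsity.

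## 3. THE TRUNCATED PILOT BEYOND THE MAXIMUM NORM

Section 2 concerns particular families. To compare estimators over a whole moment class, we need a guarantee for the truncated pilot that holds throughout the class. For symmetric $A$ define
$$
\|A\|_{\rm d}=\min\{{\rm tr}(D): D\text{ diagonal},\ -D\preceq A\preceq D\}.
$$
This is a symmetric form of the factorization norm in Grothendieck's theorem (Pisier, 2012). It satisfies $\|A\|_{\rm d}\le\min(p\|A\|_2,\sum_{u,v}|a_{uv}|)$.

THEOREM 2. *Let $0<\varepsilon\le2$ and $\max_uE|X_u|^{2+\varepsilon}\le\kappa$. For each fixed symmetric $A$ and all $H,x>0$, with probability at least $1-2e^{-x}$,*
$$
|\langle A,\tilde\Sigma_H-\Sigma\rangle|\le\|A\|_{\rm d}\,\big(C_\varepsilon\kappa H^{-\varepsilon/2}+Hx/n\big),
$$
*where $C_\varepsilon$ depends only on $\varepsilon$.*

The estimator does not depend on $A$. A maximum-norm bound gives the factor $\sum_{u,v}|a_{uv}|$ in place of $\|A\|_{\rm d}$, which can be larger by a factor of $p^{1/2}$. The proof combines the exponential moment method of Catoni (2012) with a Fourier representation of the kind used for Schur multipliers, for example by Potapov & Sukochev (2011).

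*Remark* 3. Under the moment bound alone, Theorem 2 with $H=(n/x)^{2/(2+\varepsilon)}$ and $x\le n$ is rate optimal for every $A$. By semidefinite duality there are $Z_1,Z_2\succeq0$ such that $Z_1+Z_2$ has unit diagonal and $\langle A,Z_1-Z_2\rangle=\|A\|_{\rm d}$. Following Devroye et al. (2016), put $\pi=x/(2n)$, and let $X$ be zero with probability $1-\pi$ and $N(0,c\pi^{-2/(2+\varepsilon)}Z_j)$ otherwise. For small $c$ both laws obey the moment bound, and under both the sample vanishes with probability at least $e^{-x}$. Under one of them, any estimator of $\langle A,\Sigma\rangle$ therefore errs by at least $c\pi^{\varepsilon/(2+\varepsilon)}\|A\|_{\rm d}/2$ with probability at least $e^{-x}/2$.

For any $\varepsilon>0$ put $\bar\varepsilon=\min(\varepsilon,2)$ and
$$
H_\varepsilon=(n/\log p)^{2/(2+\bar\varepsilon)},\qquad \delta_\varepsilon=\{(\log p)/n\}^{\bar\varepsilon/(2+\bar\varepsilon)}.
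$$
Apply Theorem 2, with $\bar\varepsilon$ and $x=3\log p$, to $A=(e_ue_v^{\rm T}+e_ve_u^{\rm T})/2$ for $u\le v$ and to $A=\Omega/p$. A union bound gives the following result.

COROLLARY 3. *On $\mathcal P_\varepsilon(\kappa,M_1)$, the truncated pilot with $H=H_\varepsilon$ has $\max(L_1,\bar L_2)\le C\delta_\varepsilon$ with probability at least $1-2/p$, where $C$ depends only on $\varepsilon$, $\kappa$ and $M_1$.*

For Condition 2, Avella-Medina et al. (2018, Proposition 4) assume sparsity and a bound on the truncation bias. Under four moments, Corollary 3 gives the averaged condition with neither assumption.

## 4. THE EXACT COST UNDER MOMENT CONDITIONS

A positive-semidefinite estimator must trade $L_1$ against $\bar L_2$. The following estimator does so optimally. Given $r\ge\delta_\varepsilon$, let
$$
\bar Q_u=\frac1n\sum_{i=1}^nX_{iu}^2\,1(X_{iu}^2>H_\varepsilon),\qquad
Z_{iu}=\begin{cases}X_{iu},&\bar Q_u\le4\kappa r,\\ X_{iu}1(X_{iu}^2\le H_\varepsilon),&\bar Q_u>4\kappa r,\end{cases}
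$$
and put $\hat\Sigma_r=n^{-1}\sum_iZ_iZ_i^{\rm T}$. This modifies the coordinatewise truncation of Fan et al. (2021) by leaving a variable intact unless its large values contribute too much to its variance.

THEOREM 3. *Let $\varepsilon>0$, $\log p\le n$ and $r\ge\delta_\varepsilon$. On $\mathcal P_\varepsilon(\kappa,M_1)$,*
$$
{\rm pr}\{L_1(\hat\Sigma_r)\le Cr\}\ge1-2/p,\qquad E\{\bar L_2(\hat\Sigma_r)\}\le C\{\delta_\varepsilon+(nr)^{-\varepsilon/4}\},
$$
*where $C$ depends only on $\varepsilon$, $\kappa$ and $M_1$.*

THEOREM 4. *Let $0<\varepsilon<4$. There are $c,\kappa_0,n_0>0$, depending only on $\varepsilon$, with the following property. Suppose that $n\ge n_0$, $p\ge2n^4$ and $\delta_\varepsilon\le r\le cn^{-\varepsilon/(4+\varepsilon)}$. For every positive-semidefinite estimator $\hat\Sigma$ there is a distribution in $\mathcal P_\varepsilon(\kappa_0,5)$ under which*
$$
{\rm pr}\big\{L_1(\hat\Sigma)>r\ \text{ or }\ \bar L_2(\hat\Sigma)\ge c(nr)^{-\varepsilon/4}\big\}\ge1/3.
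$$

Call $\rho_n$ the optimal rate for a loss if some estimator has loss $O_{\rm p}(\rho_n)$ uniformly over the class and none has loss $o_{\rm p}(\rho_n)$ uniformly. Taking $r$ of order $n^{-\varepsilon/(4+\varepsilon)}$, and then of order $\delta_\varepsilon$, gives the two ends of the trade-off.

COROLLARY 4. *Let $0<\varepsilon<4$, $\kappa\ge\kappa_0$, $M_1\ge5$, $p\ge2n^4$ and $\delta_\varepsilon=o\{n^{-\varepsilon/(4+\varepsilon)}\}$. Over $\mathcal P_\varepsilon(\kappa,M_1)$:*

(i) *the optimal rate for $\max(L_1,\bar L_2)$ among positive-semidefinite estimators is $n^{-\varepsilon/(4+\varepsilon)}$;*

(ii) *among those with $L_1=O_{\rm p}(\delta_\varepsilon)$ uniformly, the optimal rate for $\bar L_2$ is $(n\delta_\varepsilon)^{-\varepsilon/4}$.*

Under four moments the scaling condition is $\log p=o(n^{1/3})$. The truncated pilot then attains $\{(\log p)/n\}^{1/2}$ in both losses, while the best positive-semidefinite estimator attains only $n^{-1/3}$. Any positive-semidefinite pilot satisfying Condition 1, including the maximum-norm projection of the truncated pilot, has worst-case $\bar L_2$ of order at least $(n\log p)^{-1/4}$.

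For $\varepsilon\ge4$, Theorem 3 with $r=\delta_\varepsilon$ gives the rate $\{(\log p)/n\}^{1/2}$ in both losses. Hence, when $p\ge2n^4$ is polynomial in $n$, six moments are necessary and sufficient for a positive-semidefinite estimator to attain this rate. Four suffice for the truncated pilot.

We have not optimized the requirement $p\ge2n^4$ or the logarithmic factors in Corollary 2. The repair in Proposition 1 is an existence statement, and we give no efficient algorithm for it.

## SUPPLEMENTARY MATERIAL

Notation is local to each proof, and $C$ may change from line to line. The proof of Theorem 2 uses no other result of the paper.

### S1. *Proof of Theorem 1*

*Construction.* Put
$$
f=N/n,\quad b=f^{-1/4},\quad t=H/b,\quad \pi=(ft^4)^{-1}=h^2/N^2,
$$
$$
a=f\pi H,\quad g=f\pi^2t^2,\quad s=\lceil1/g\rceil,\quad d=ns.
$$
We take $C_1\ge1$, so $H\ge n^{3/8}$. Direct calculation gives $1/g=n^{1/2}N^{5/2}h^{-3}$, $a^2=gf^{1/2}$ and
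$$
b^2\le H\le t^2,\quad a=\frac H{t^4}=\frac{N\pi}{(nh)^{1/2}},\quad \max(a,g)\le\frac1H,\quad t^2\le\pi s\le2t^2,\quad f^{1/2}\le a^2s\le2f^{1/2}.\tag{1}
$$
Also $n+d\le2n^4\le p$.

Let $\Theta$ be a $d\times n$ matrix whose rows belong to $\{\pm e_1,\dots,\pm e_n\}$. Its $v$th column $\theta_v$ has $s_v$ nonzero entries, whose indices we call the children of $v$. Take independent random signs $\xi_1,\dots,\xi_n,\zeta_1,\dots,\zeta_d$ and independent Bernoulli variables $R,I_1,\dots,I_d$, with $E(R)=f$ and $E(I_u)=\pi$. Put $J_u=RI_u$ and
$$
V=b^R\xi,\qquad U_u=(1-J_u)\zeta_u+J_u\,t\,(\Theta\xi)_u.
$$
Coordinate $u$ spikes if $J_u=1$. Let $X$ consist of $V$, $U$ and $p-n-d$ further independent signs. Every coordinate has mean zero, fourth moment at most $2$ and absolute value at most $H$. Call $\Theta$ admissible if $\max_vs_v\le2s$, and let $\mathcal F$ be the corresponding set of laws.

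With $\nu=1-f+f^{1/2}\in[1,5/4]$ and $\mu=1+t^{-2}-t^{-4}-g$,
$$
\Sigma_{VV}=\nu I,\qquad\Sigma_{UV}=a\Theta,\qquad\Sigma_{UU}=\mu I+g\Theta\Theta^{\rm T}.
$$
For large $n$, $\mu\in[0.9,1.1]$. The matrices $\Sigma$ and $\Omega$ are block diagonal. Each nontrivial block consists of some $v$ and its children, and has size at most $2s+1\le3/g$. On the span of $e_v$ and $s_v^{-1/2}\theta_v$, the block of $\Sigma$ is
$$
\begin{pmatrix}\nu&as_v^{1/2}\\ as_v^{1/2}&\mu+gs_v\end{pmatrix},
$$
and on the orthogonal complement it is $\mu I$. Since $a^2\le\nu g$ and $gs_v\le4$, this matrix has trace at most $6.4$ and determinant $D_v\in[0.9,6.4]$. Hence $\mathcal F\subset\mathcal P_2(2,8)$.

The column of $\Omega$ belonging to $V_v$ is
$$
\Omega e_v=\omega_{vv}e_v-D_v^{-1}a\theta_v,\qquad 0<\omega_{vv}\le8.\tag{2}
$$
For a child $u$ of $v$, the vector $(\Omega-\mu^{-1}I)e_u=\pm(\Omega-\mu^{-1}I)\theta_v/s_v$ has at most $s_v+1$ nonzero entries and Euclidean norm at most $Cs_v^{-1/2}$. All columns other than (2) therefore have $\ell_1$-norm at most $C$. Since $as\le2f^{1/2}/a=2(N/h)^{3/2}$, the bound on $\|\Omega\|_1$ follows.

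*Part* (i). Put $\Delta=(nh)^{-1/2}\log p=Hn^{-1}\log p$. This is at least as large as both $1/H$ and $\{(\log p)/n\}^{1/2}$. Theorem 2 gives $L_1(\tilde\Sigma_H)\le C\Delta$ with probability at least $1-2/p$.

By the description of $\Omega$, it remains to bound $a\sum_u\Theta_{uv}(\tilde\Sigma_H-\Sigma)_{wu}$ for each $v$ and each coordinate $w$. A term with $u=w$ is covered by the bound on $L_1$. Summing over the children $u\ne w$ of $v$,
$$
a\sum_u\Theta_{uv}\psi_H(X_wU_u)=X_wZ+T,
$$
where
$$
Z=a\sum_u\Theta_{uv}(1-J_u)\zeta_u,\qquad T=a\xi_v\psi_H(tX_w)K,\qquad K=\sum_uJ_u.
$$
Each probability bound in the next two paragraphs fails with probability at most $2p^{-3}$.

Bernstein's inequality gives $\sum_iX_{iw}^2\le CH^2\log p$. Conditionally on everything except the signs $\zeta_{iu}$ in $Z_i$, the average $n^{-1}\sum_iX_{iw}Z_i$ is a weighted sum of independent signs with variance at most $4n^{-2}\sum_iX_{iw}^2$. By Hoeffding's inequality it is at most $C\Delta$ in absolute value.

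By (1), $|T|\le aHK\le2b^2K/(\pi s)$. If $R=0$ then $K=0$, and $E[\exp\{K/(\pi s)\}\mid R=1]\le e^4$ because $\pi s\ge1$. Thus, for integers $j\ge2$,
$$
E|T|^j\le fe^4j!\,(2b^2)^j\le4e^4j!\,(2H)^{j-2}.
$$
Bernstein's inequality shows that the sample mean of $T$ is within $C\Delta$ of $E(T)$.

Finally, $\psi_H(tX_w)$ differs from $tX_w$ only if $w$ is a coordinate of $U$ that spikes. The bias is therefore at most $at^2E(J_wK)\le2ags\le4/H$. A union bound over $v$ and $w$ proves (i).

*Part* (ii). Let $r$ be the threshold for $L_1$ in (ii), and take $c\le1/144$ and $C_1=c^{-4}$. Then $1/H\le r\le cf^{1/2}$. Draw the rows of $\Theta$ independently and uniformly. By Chernoff's bound, $\Theta$ is inadmissible with probability at most $ne^{-s/3}=o(1)$.

Write $B=\hat\Sigma$. Let $\mathcal E$ be the event that $\Theta$ is admissible, $L_1(B)\le r$ and $L_2(B)\le cf^{1/2}$. It suffices to prove that ${\rm pr}(\mathcal E)\le1/2$ under the joint law of $\Theta$ and the data.

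By (2), the $(v,v)$ entry of $B\Omega-I_p$ is
$$
\omega_{vv}(B_{vv}-\nu)-D_v^{-1}a(\theta_v^{\rm T}B_{UV}e_v-as_v).
$$
On $\mathcal E$ this gives $a|\theta_v^{\rm T}B_{UV}e_v-as_v|\le72cf^{1/2}\le a^2s/2$. Summing over $v$,
$$
\langle\Theta,B_{UV}\rangle\ge ad/2.\tag{3}
$$
On $\mathcal E$, by (1), the diagonal entries of $B$ are at most $2$ and its other entries are at most $2r$ in absolute value. Replace $B$ by zero whenever these bounds fail. The new $B$ is a positive-semidefinite estimator that always obeys them, and (3) still holds on $\mathcal E$.

Let $\mathcal D$ be generated by the data, any randomization in $B$, and all the variables $R_i,\xi_i,\zeta_i,J_i$. Given $\mathcal D$, the rows of $\Theta$ are independent, and row $u$ is uniform over the values consistent with the signs of the spikes of coordinate $u$. Hence
$$
{\rm var}(\langle\Theta,B_{UV}\rangle\mid\mathcal D)\le4r^2d\le4(ad)^2/n.\tag{4}
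$$
We split the conditional mean according to the number of spikes of each coordinate. A coordinate with no spike contributes zero.

A coordinate with two or more spikes contributes at most $2r$ in absolute value, and the expected number of these is at most $d(N\pi)^2/2$. Their total has expected absolute value at most
$$
rd(N\pi)^2=ad\cdot c\max(h^2N^{-3/4},h^{3/2}n^{-1/2})\le c\,ad.\tag{5}
$$

If coordinate $u$ spikes only in observation $i$, let $S_{iu}$ be the sign of that spike, and otherwise let $S_{iu}=0$. The conditional mean of such a row is $S_{iu}\xi_i/n$. These coordinates together contribute $W=n^{-1}\sum_iR_iS_i^{\rm T}B_{UV}\xi_i$. Since $B\succeq0$,
$$
|W|\le\frac1n\Big(\sum_iS_i^{\rm T}B_{UU}S_i\Big)^{1/2}\langle B_{VV},\Xi\rangle^{1/2},\qquad\Xi=\sum_iR_i\xi_i\xi_i^{\rm T}.
$$
The bounds on the entries of $B$, with $|S_{iu}|\le J_{iu}$ and $r\pi d\ge1$, give
$$
E\sum_iS_i^{\rm T}B_{UU}S_i\le2N\pi d+2rN(\pi d)^2\le4rN(\pi d)^2.
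$$
Off-diagonal entries of $\Xi$ have second moment $N$, and $rn\ge N^{1/2}$, so
$$
E\langle B_{VV},\Xi\rangle\le2nN+2rn^2N^{1/2}\le4rn^2N^{1/2}.
$$
Also $E\langle B_{VV},\Xi\rangle\le2nE\|\Xi\|_2\le Cn^2$, because an $n\times n$ matrix of independent signs has expected squared spectral norm at most $Cn$ (Vershynin, 2018, Theorem 4.4.5). By the Cauchy–Schwarz inequality and (1),
$$
\frac{E|W|}{ad}\le C\min\Big\{\Big(\frac{rnh}N\Big)^{1/2},\frac{r(nh)^{1/2}}{N^{1/4}}\Big\}\le Cc^{1/2},\tag{6}
$$
where $C$ does not depend on $c$. Applying Chebyshev's inequality to (4) and Markov's inequality to (5) and (6), we find that (3) has probability at most $Cc^{1/2}+64/n$. This is below $1/2$ for small $c$ and large $n$. ∎

*Proof of Remark* 1. Here $f=b=1$. Given $\xi$, the coordinates outside $V$ are independent with fourth moments at most $2$, and $E(U\mid\xi)=a\Theta\xi$ with $\|a\Theta\|_2\le2$. Thus $x^{\rm T}X$ is a linear form in $\xi$ with coefficient norm at most $3\|x\|_2$, plus a sum of conditionally independent centred terms. Each part has fourth moment at most $C\|x\|_2^4$. ∎

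### S2. *Proofs of Proposition 1 and Corollary 2*

For Proposition 1 we use a restricted eigenvalue argument (Bickel et al., 2009). The bound on $L_1$ is immediate. Let $y$ be a column of $\Omega-B^{-1}$ and $x=\|y\|_1$. Then $By$ is the corresponding column of $B\Omega-I_p$, and
$$
\|By\|_\infty\le\|\tilde\Sigma y\|_\infty+\delta x\le\delta(2+x).
$$
Hence $\|y\|_2^2\le M_1y^{\rm T}By\le M_1\delta x(2+x)$. Hölder's inequality gives $x^{2-q}\le2c_{n,p}\|y\|_2^{2(1-q)}$. Therefore $x\le2c_{n,p}(M_1\delta)^{1-q}(2+x)\le(2+x)/3$, so $x\le1$ and $\|By\|_\infty\le3\delta$. ∎

For Corollary 2, each column of $\Omega$ has at most $k=3n^{1/2}(\log p)^{19/2}$ nonzero entries, and $\|\Omega\|_1\le C(\log p)^6$. Thus $\sum_u|\omega_{uv}|^q\le k^{1-q}\|\Omega\|_1^q\le c_{n,p}$ for large $n$. Theorem 1(i) gives both conditions for the truncated pilot. The two thresholds in Theorem 1(ii) are at least $c(\log p)^{1/4}$ and $c(\log p)^2$ times $\{(\log p)/n\}^{1/2}$, and both factors diverge. ∎

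### S3. *Proof of Theorem 2*

Assume that $\|A\|_{\rm d}=1$, attained at $D={\rm diag}(d_u)$. Then $A=D^{1/2}A_0D^{1/2}$ with $\|A_0\|_2\le1$, so $|\phi^{\rm T}A\phi|\le\sum_ud_u|\phi_u|^2$ for all $\phi\in\mathbb C^p$.

For $y>0$ and $z=\gamma+{\rm i}\tau$,
$$
\frac1{2\pi}\int_{-\infty}^\infty\frac{y^z}{z(1-z)}\,{\rm d}\tau=\begin{cases}\min(y,1),&0<\gamma<1,\\ \min(y,1)-y,&\gamma>1.\end{cases}\tag{7}
$$
Indeed, in each case the right-hand side times $y^{-z-1}$ integrates over $(0,\infty)$ to $1/\{z(1-z)\}$, and Fourier inversion in $\log y$ applies. By the Cauchy–Schwarz inequality,
$$
\frac1{2\pi}\int_{-\infty}^\infty\frac{{\rm d}\tau}{|z(1-z)|}\le K(\gamma),\qquad K(\gamma)=\frac1{2(\gamma|1-\gamma|)^{1/2}}.
$$

Put $\beta=1+\varepsilon/2$ and
$$
Y=\frac{\langle A,\psi_H(XX^{\rm T})\rangle}H,\qquad Q=\frac{X^{\rm T}AX}H,\qquad w=\Big\{\sum_ud_u(X_u^2/H)^\beta\Big\}^{1/\beta}.
$$
Apply (7) with $y=|X_uX_v|/H$ and multiply by ${\rm sgn}(X_uX_v)$. The numerator of the integrand becomes $\phi_u\phi_v$, where $\phi_u={\rm sgn}(X_u)|H^{-1/2}X_u|^z$, read as zero if $X_u=0$. For $0<\gamma\le\beta$, Jensen's inequality gives $\sum_ud_u|\phi_u|^2\le w^\gamma$. Therefore
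$$
|Q|\le w,\qquad|Y-Q|\le K(\beta)w^\beta,\qquad|Y|\le K(\gamma)w^\gamma\quad(0<\gamma<1).
$$

These bounds imply that
$$
e^Y\le1+Q+C_\varepsilon w^\beta.\tag{8}
$$
If $w\le e^2$, then $|Y|\le C_\varepsilon w$ is bounded, so $e^Y\le1+Y+C_\varepsilon w^2$, and (8) follows since $\beta\le2$. If $w>e^2$, take $\gamma=1/\log w$ to obtain $|Y|\le e\{(\log w)/2\}^{1/2}\le1+\log w$. Then $e^Y-1-Q\le(e+1)w^\beta$.

By (8),
$$
E(e^Y)\le\exp\{\langle A,\Sigma\rangle/H+C_\varepsilon\kappa H^{-\beta}\}.
$$
Since $\sum_iY_i=n\langle A,\tilde\Sigma_H\rangle/H$, Markov's inequality for $\exp(\sum_iY_i)$ gives the upper deviation. Replacing $A$ by $-A$ gives the lower one. ∎

### S4. *Proof of Theorem 3*

Write $H=H_\varepsilon\ge1$ and $\delta=\delta_\varepsilon=H^{-\bar\varepsilon/2}=Hn^{-1}\log p$. Put $T_{iu}=X_{iu}1(X_{iu}^2\le H)$ and $Q_{iu}=X_{iu}^21(X_{iu}^2>H)$. Then $E(Q_{iu})\le\kappa H^{-\varepsilon/2}\le\kappa\delta\le\kappa r$.

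*The loss $L_1$.* The product $T_{iu}T_{iv}$ is bounded by $H$, has second moment at most $\kappa H\delta$, and differs from $X_{iu}X_{iv}$ by at most $Q_{iu}+Q_{iv}$. Bernstein's inequality gives $L_1(n^{-1}\sum_iT_iT_i^{\rm T})\le C\delta$ with probability at least $1-2/p$. Moreover,
$$
|Z_{iu}Z_{iv}-T_{iu}T_{iv}|\le Q_{iu}1(\bar Q_u\le4\kappa r)+Q_{iv}1(\bar Q_v\le4\kappa r),
$$
and the average of the right-hand side over $i$ is at most $8\kappa r$. This proves the first claim.

*The discarded variance.* Let $m_u=E\{\bar Q_u1(\bar Q_u>4\kappa r)\}$, $Q=Q_{1u}$ and $y=nr$. By exchangeability and independence,
$$
m_u=E\{Q1(\bar Q_u>4\kappa r)\}\le E\{Q1(Q>y)\}+E(Q)\,{\rm pr}(\bar Q_u>2\kappa r).
$$
The first term is at most $\kappa y^{-\varepsilon/2}$. Truncation at $y$ and Chebyshev's inequality give
$$
{\rm pr}(\bar Q_u>2\kappa r)\le n\kappa y^{-1-\varepsilon/2}+\frac{E\{Q^21(Q\le y)\}}{nr^2}.
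$$
After multiplication by $E(Q)\le\kappa r$, the first summand is at most $\kappa^2y^{-\varepsilon/2}$. If $\varepsilon\le2$, so is the second, since $E\{Q^21(Q\le y)\}\le\kappa y^{1-\varepsilon/2}$.

If $\varepsilon>2$, then $E(Q)E(Q^2)\le\kappa^2H^{1-\varepsilon}$ and $1/H=\delta\le r$. The second summand then contributes at most $\kappa^2H^{2-\varepsilon}/y$. This is at most $\kappa^2y^{-\varepsilon/2}$ if $H^2\ge y$, and at most $\kappa^2\delta^2$ otherwise. In all cases $m_u\le C(y^{-\varepsilon/2}+\delta^2)$.

*The loss $\bar L_2$.* Let $S=n^{-1}\sum_iX_iX_i^{\rm T}$. Then
$$
\langle\Omega,S-\hat\Sigma_r\rangle=n^{-1}\sum_i(X_i-Z_i)^{\rm T}\Omega(X_i+Z_i).
$$
We have $n^{-1}\sum_iE\|X_i-Z_i\|_2^2=\sum_um_u$ and $E\|X_i+Z_i\|_2^2\le4M_1p$. Hence
$$
p^{-1}E|\langle\Omega,S-\hat\Sigma_r\rangle|\le2M_1^{3/2}\max_um_u^{1/2}\le C(y^{-\varepsilon/4}+\delta).
$$
Finally, $W=X^{\rm T}\Omega X/p$ has mean one and $E(W^{1+\bar\varepsilon/2})\le C$. Splitting $W$ at $H$ gives $E\{\bar L_2(S)\}\le C\delta+(CH\delta/n)^{1/2}\le C\delta$. ∎

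### S5. *Proof of Theorem 4*

*Construction.* Put $c_0=1/24$, $d=\lfloor p/2\rfloor\ge n^4$ and
$$
y=nr/c_0^2,\qquad\eta=y^{-\varepsilon/4},\qquad m=y^{1+\varepsilon/2},\qquad\tau=c_0\eta.
$$
Since $r\ge n^{-1/2}$, we have $\eta\to0$ uniformly in $r$ and $p$. For small $c$ and large $n$, the upper bound on $r$ gives
$$
m\le n^{3/2},\quad\eta^{-2}\le n,\quad\max(r,\eta^2)\le\tau,\quad n/d\le\tau^2=nr/m.\tag{9}
$$

Let $G\sim N(0,I_d)$. Independently, let $S\in\mathbb R^d$ have independent coordinates equal to $\pm m^{1/2}$ with probability $1/(2m)$ each, and zero otherwise. For an orthogonal $d\times d$ matrix $O$, put
$$
W=2^{-1/2}(G+S),\qquad U=G+\eta S,\qquad V=OW.
$$
Let $X=(U,V)$, with one independent standard normal coordinate appended if $p$ is odd. With $\rho=2^{-1/2}(1+\eta)$ and $D=(1-\eta)^2/2$, the covariance and precision matrices of $(U,V)$ are
$$
\begin{pmatrix}(1+\eta^2)I&\rho O^{\rm T}\\ \rho O&I\end{pmatrix},\qquad\frac1D\begin{pmatrix}I&-\rho O^{\rm T}\\-\rho O&(1+\eta^2)I\end{pmatrix}.\tag{10}
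$$
For $\eta\le1/10$ their eigenvalues lie in $[1/5,5]$.

We have $E|\eta S_u|^{2+\varepsilon}=1$. Call $O$ admissible if $\|O\|_{\max}^2\le1/m$. For each row $o$ of an admissible $O$, Rosenthal's inequality gives
$$
E|o^{\rm T}S|^{2+\varepsilon}\le C_\varepsilon\Big(1+m^{\varepsilon/2}\sum_u|o_u|^{2+\varepsilon}\Big)\le2C_\varepsilon.
$$
Admissible matrices therefore give laws in $\mathcal P_\varepsilon(\kappa_0,5)$ for a suitable $\kappa_0$.

*Three events.* Draw $O$ from Haar measure, independently of the $(G_i,S_i)$, and write $B=\hat\Sigma$. First, $O$ is admissible except with probability at most $2d^2e^{-d/(2m)}=o(1)$.

Second, let $\Gamma$ be the Gram matrix of $G_1,\dots,G_n,S_1,\dots,S_n$. The expected squared Frobenius norm of $\Gamma/d-I$ is at most $(4n^2+nm)/d$. By (9) and Markov's inequality, with probability $1-o(1)$,
$$
\|\Gamma/d-I\|_2\le\tau.\tag{11}
$$

Third, let $\Pi$ be the orthogonal projector onto the span of $W_1,\dots,W_n$. Given the $(G_i,S_i)$, the map $O\mapsto O(2\Pi-I)$ preserves Haar measure, leaves the data unchanged and reverses the sign of $O(I-\Pi)$. Hence, with probability at least $1/2$,
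$$
\langle O(I-\Pi),B_{VU}\rangle\le0.\tag{12}
$$

For large $n$ the three events occur together with probability at least $1/3$. It remains to show that (11), (12) and $L_1(B)\le r$ imply $\bar L_2(B)\ge\eta/3$. Averaging over $O$ then produces the required admissible matrix.

*The consequence of positivity.* The Gram matrix of the $W_i$ is a compression of $\Gamma$, so (11) gives $\Pi\preceq\{(1-\tau)d\}^{-1}\sum_iW_iW_i^{\rm T}$. Let $(f_j)$ be an orthonormal basis of the range of $\Pi$. Since $B\succeq0$ and ${\rm tr}(B_{VV})\le(1+\tau)d$,
$$
\begin{aligned}
\langle O\Pi,B_{VU}\rangle=\sum_j(Of_j)^{\rm T}B_{VU}f_j&\le\{{\rm tr}(B_{VV})\,{\rm tr}(\Pi B_{UU})\}^{1/2}\\
&\le\Big(\frac{1+\tau}{1-\tau}\Big)^{1/2}\Big(\sum_iW_i^{\rm T}B_{UU}W_i\Big)^{1/2}.
\end{aligned}
$$
By (9) and (11),
$$
\sum_iG_i^{\rm T}B_{UU}G_i\le(1+\tau)d\,{\rm tr}(B_{UU})\le(1+2\tau)^2d^2.
$$
Also $\|S_i\|_2^2\le2d$ and $\|S_i\|_1=m^{-1/2}\|S_i\|_2^2$, so the bound $L_1(B)\le r$ gives
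$$
\sum_iS_i^{\rm T}B_{UU}S_i\le\sum_i\big(2\|S_i\|_2^2+r\|S_i\|_1^2\big)\le4d^2\Big(\frac nd+\frac{nr}m\Big)\le8\tau^2d^2.
$$
The triangle inequality for the seminorm defined by $B_{UU}$, together with (12), now yields
$$
\langle O,B_{VU}\rangle\le2^{-1/2}(1+2\tau)(1+5\tau)d\le2^{-1/2}(1+8\tau)d.
$$
In contrast, $\langle O,\Sigma_{VU}\rangle=2^{-1/2}(1+\eta)d$. By (10), and since the diagonal entries of $B-\Sigma$ are at most $r\le\tau$ in absolute value,
$$
\langle\Omega,B-\Sigma\rangle\ge D^{-1}d\{(1+\eta)(\eta-8\tau)-3\tau\}-\tau\ge2d(\eta-11\tau)-\tau\ge d\eta.
$$
Thus $\bar L_2(B)\ge d\eta/p\ge\eta/3=c_0^{\varepsilon/2}(nr)^{-\varepsilon/4}/3$. Decreasing $c$ if necessary completes the proof. ∎

## REFERENCES

ABDALLA, P. & ZHIVOTOVSKIY, N. (2022). Covariance estimation: Optimal dimension-free guarantees for adversarial corruption and heavy tails. *arXiv:* 2205.08494.

AVELLA-MEDINA, M., BATTEY, H. S., FAN, J. & LI, Q. (2018). Robust estimation of high-dimensional covariance and precision matrices. *Biometrika* **105**, 271–84.

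BICKEL, P. J. & LEVINA, E. (2008). Covariance regularization by thresholding. *Ann. Statist.* **36**, 2577–604.

BICKEL, P. J., RITOV, Y. & TSYBAKOV, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* **37**, 1705–32.

CAI, T. T., LIU, W. & LUO, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Am. Statist. Assoc.* **106**, 594–607.

CAI, T. T., LIU, W. & ZHOU, H. H. (2016). Estimating sparse precision matrix: Optimal rates of convergence and adaptive estimation. *Ann. Statist.* **44**, 455–88.

CATONI, O. (2012). Challenging the empirical mean and empirical variance: A deviation study. *Ann. Inst. Henri Poincaré Prob. Statist.* **48**, 1148–85.

DATTA, A. & ZOU, H. (2017). CoCoLasso for high-dimensional error-in-variables regression. *Ann. Statist.* **45**, 2400–26.

DEVROYE, L., LERASLE, M., LUGOSI, G. & OLIVEIRA, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* **44**, 2695–725.

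FAN, J., WANG, W. & ZHU, Z. (2021). A shrinkage principle for heavy-tailed data: High-dimensional robust low-rank matrix recovery. *Ann. Statist.* **49**, 1239–66.

KE, Y., MINSKER, S., REN, Z., SUN, Q. & ZHOU, W.-X. (2019). User-friendly covariance estimation for heavy-tailed distributions. *Statist. Sci.* **34**, 454–71.

LOH, P.-L. & WAINWRIGHT, M. J. (2012). High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. *Ann. Statist.* **40**, 1637–64.

OLIVEIRA, R. I. & RICO, Z. F. (2022). Improved covariance estimation: Optimal robustness and sub-Gaussian guarantees under heavy tails. *arXiv:* 2209.13485.

PISIER, G. (2012). Grothendieck's theorem, past and present. *Bull. Am. Math. Soc.* **49**, 237–323.

POTAPOV, D. & SUKOCHEV, F. (2011). Operator-Lipschitz functions in Schatten–von Neumann classes. *Acta Math.* **207**, 375–89.

VERSHYNIN, R. (2018). *High-Dimensional Probability*. Cambridge: Cambridge University Press.

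WU, Z., WANG, C. & LIU, W. (2021). A unified precision matrix estimation framework via sparse column-wise inverse operator under weak sparsity. *arXiv:* 2107.02999.

ZHAO, T., ROEDER, K. & LIU, H. (2014). Positive semidefinite rank-based correlation matrix estimation with application to semiparametric graph estimation. *J. Comp. Graph. Statist.* **23**, 895–922.
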